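\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theoremA}{Theorem}
\newtheorem{lemmaA}{Lemma}
\newtheorem{corollaryA}{Corollary}
\newtheorem{definitionA}{Definition}
\newtheorem{exampleA}{Example}
\newcommand{\QCK}{\mathrm{QCK}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}

\begin{document}
\title{Limits Of Automated Proof Search For Logic Of Correlated Knowledge Over Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logic of correlated knowledge is studied over the space of all pure states of a quantum system whose parts have finite dimensions at least two. For formulas without observation atoms, validity is decidable for two agents and is not recursively enumerable for three or more agents, whatever the dimensions are. So already three qubits have no sound and complete effective proof system. For four or more agents validity is \(\Pi^2_1\)-complete, and there is a formula which is valid for four qubits if and only if the continuum hypothesis fails.

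\keywords{Logic of correlated knowledge, quantum entanglement, decidability, non-axiomatizability, quantum marginal problem, continuum hypothesis.}
\end{abstract}

\section*{Introduction}

Alexandru Baltag and Sonja Smets designed logic of correlated knowledge (LCK) as an epistemic account of quantum entanglement \cite{BS2010}. Each part of a system is an agent, and a group cannot tell two states apart when all its joint observations agree on them. In a quantum system this means that the group has the same reduced density operator in both states. Knowledge of this kind was also considered by Ron van der Meyden and Manas Patra \cite{MP2003}. LCK has a Hilbert style calculus which is complete for abstract models \cite{BS2010}. Haroldas Giedra and Romas Alonderis gave a sequent calculus and a terminating proof search procedure for it \cite{GA2019}, with quantum systems among the intended applications \cite{GA2018}.

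Their procedure assumes finitely many observations and results, and hence finitely many states. A quantum system has a continuum of states, and it obeys laws which abstract models do not obey. It is natural to ask whether the knowledge of actual quantum systems has a decision procedure, or at least a complete calculus.

The main result answers this question for the space of all pure states, in all finite local dimensions \(\geq 2\). For formulas without observation atoms there is a decision procedure for two agents. For three or more agents there is no sound and complete effective calculus, even if propositions are restricted to semialgebraic sets of states. For four or more agents and unrestricted propositions, validity is \(\Pi^2_1\)-complete and can depend on the continuum hypothesis. The language has no numbers, probabilities or fixed points. The proofs recover arithmetic from the restrictions on sharing entanglement, such as the polygon inequalities of Atsushi Higuchi, Anthony Sudbery and Jason Szulc \cite{HSS2003} and of Sergey Bravyi \cite{Bravyi2004}.

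The closest earlier results are of three kinds. The space of all pure states is the usual semantics of quantum dynamic logics \cite{BS2006}, and the logic PLQP, which contains the knowledge operators, is decidable in fixed finite dimension when atomic propositions denote subspaces \cite{PLQP2014}. Tobias Fritz proved undecidability for the implications of quantum logic, but there the dimension is unbounded \cite{Fritz2021}. Finally, the unentangled states form a product of S5 frames. The logic of such products is decidable for two factors \cite{Segerberg1973} and undecidable for three \cite{Maddux1980}. However, it is a fragment of first-order logic and so is recursively enumerable. The loss of axiomatizability proved here comes from entanglement.

Syntax and semantics are given in section \ref{sec:logic}, and the main theorem is stated in section \ref{sec:main}. Section \ref{sec:spectra} shows how formulas can speak about spectra. The three parts of the theorem are proved in sections \ref{sec:three}, \ref{sec:four} and \ref{sec:two}. The final section \ref{sec:restricted} treats models which contain only some of the states, and observation atoms.

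\section{Logic of correlated knowledge over quantum systems}
\label{sec:logic}

\subsection{Syntax}
Let \(N=\{1,\dots,n\}\), \(n\geq2\), be the set of agents. Until section \ref{sec:restricted} we use the language of LCK without its observation atoms \(o^r\). All lower bounds carry over to any larger language.

\begin{definitionA}[Syntax]
Formulas are given by
\[
A:=p\mid\neg A\mid A\vee A\mid A\wedge A\mid A\rightarrow A\mid K_IA,
\]
where \(p\) is a propositional letter and \(I\subseteq N\).
\end{definitionA}
We write \(\hat K_I\) for \(\neg K_I\neg\), and \(K_{12}\) for \(K_{\{1,2\}}\), and so on.

\subsection{Semantics}
Let \(\mathbf d=(d_1,\dots,d_n)\) with \(2\leq d_i<\infty\). Put \(H_i=\mathbb C^{d_i}\) and \(H_I=\bigotimes_{i\in I}H_i\). A \emph{state} is a unit vector \(\psi\in H_N\), taken up to a phase. Its reduced density operator on \(H_I\) is \(\rho_I(\psi)\).

\begin{definitionA}[Quantum frame]
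The frame \(\mathcal Q(\mathbf d)\) consists of all states, with the relations
\[
\psi\overset{I}{\sim}\phi\quad\text{iff}\quad\rho_I(\psi)=\rho_I(\phi).
\]
A valuation assigns a set of states to each letter. The connectives are classical, and \(\psi\models K_IA\) iff \(\phi\models A\) for all \(\phi\overset{I}{\sim}\psi\).
\end{definitionA}
Equivalently, \(\psi\overset{I}{\sim}\phi\) iff a unitary operator on \(H_{N\setminus I}\) takes \(\psi\) to \(\phi\). The operator \(K_\emptyset\) is the universal modality, and \(K_NA\) is equivalent to \(A\).

\begin{definitionA}[Logic QCK]
\(\QCK(\mathbf d)\) is the set of formulas true in every state of \(\mathcal Q(\mathbf d)\) under every valuation. For a class \(\mathcal C\) of quantum frames with \(n\) agents, \(\QCK(\mathcal C)\) is the intersection of their logics.
\end{definitionA}

\begin{exampleA}
The formula \(\hat K_\emptyset((K_1p\rightarrow K_2p)\wedge(K_1\neg p\rightarrow K_2\neg p))\) fails for two classical bits when \(p\) is the first bit. It belongs to \(\QCK(2,2)\), because in a Bell state both agents consider exactly the maximally entangled states possible.
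\end{exampleA}

\section{Properties of QCK}
\label{sec:main}

A \(\Sigma^2_1\) sentence has the form \(\exists R_1\dots\exists R_k\,\theta\), where the \(R_i\) range over all relations on \(\mathbb R\) of given arities, and \(\theta\) is first-order over \((\mathbb R,+,\cdot,<,\mathbb N,R_1,\dots,R_k)\). A set of integers is \(\Pi^2_1\) if its complement is defined by a formula of this form. Hardness refers to computable many-one reductions.

\begin{theoremA}[Properties of QCK]\label{thm:main}
Let \(2\leq d_1,\dots,d_n<\infty\).
\begin{enumerate}
\item If \(n\geq3\), then \(\QCK(\mathbf d)\) is not recursively enumerable. This remains true if letters may denote only semialgebraic sets of states.
\item If \(n\geq4\), then \(\QCK(\mathcal C)\) is \(\Pi^2_1\)-hard for every nonempty class \(\mathcal C\). It is \(\Pi^2_1\)-complete if \(\mathcal C\) consists of one frame or of all quantum frames with \(n\) agents.
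\item If \(n=2\), then \(\QCK(\mathbf d)\) is decidable.
\end{enumerate}
\end{theoremA}

By part 1, no calculus with finite, mechanically checkable proofs is sound and complete for \(\mathcal Q(\mathbf d)\) when \(n\geq3\). The proof of part 2 also gives the following.

\begin{corollaryA}[Continuum hypothesis]\label{cor:ch}
There is a formula which, provably in ZFC, belongs to \(\QCK(2,2,2,2)\) iff the continuum hypothesis fails. If ZFC is consistent, it does not decide whether this formula is valid.
\end{corollaryA}

\section{Definability of spectra}
\label{sec:spectra}

A \emph{spectrum} is a finite probability vector, taken up to reordering and added zeros. Its \emph{rank} is the number of its nonzero entries. Put \(e=(1,0,\dots)\) and \(\langle t\rangle=(1-t,t)\). With the entries in decreasing order \(x_0\geq x_1\geq\dots\), define
\[
\|x-y\|=\tfrac12\sum_j|x_j-y_j|,\qquad |x|=\|x-e\|=1-x_0 .
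\]
The spectrum of \(\rho_I\) is denoted by \(\lambda_I\). It equals \(\lambda_{N\setminus I}\). The group \(I\) is \emph{pure} if \(\lambda_I=e\), that is, if it is not entangled with the other agents.

We write \(\Delta(x,y,z)\) if some state of three parts has the local spectra \(x,y,z\). This relation is symmetric. Such a state exists in any three spaces whose dimensions are at least the ranks of \(x,y,z\). The next lemma collects elementary facts. The second inequality in (a) and statement (f) are from \cite{HSS2003}, see also \cite{Bravyi2004}.

\begin{lemmaA}[Compatible spectra]\label{lem:delta}
\begin{enumerate}[label=(\alph*)]
\item If \(\Delta(u,v,x)\), then \(\|u-v\|\leq|x|\). In particular \(|u|\leq|v|+|x|\).
\item For random variables \(\xi,\eta\) with values in \(\mathbb Z_m\), the laws of \(\xi,\eta,\xi+\eta\) satisfy \(\Delta\).
\item If \(v\) arises from \(u\) by moving mass \(t\) from one entry to another (a \emph{transfer} of size \(t\)), then \(\Delta(u,v,\langle t\rangle)\).
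\item If \(|x|+|y|\leq1\), then \(\Delta(x,y,x+y-e)\).
\item \(\Delta(x,x,\langle t\rangle)\) holds for \(0\leq t\leq\min(x_0,1-x_0)\).
\item For \(a,b,c\in[0,\frac12]\), \(\Delta(\langle a\rangle,\langle b\rangle,\langle c\rangle)\) holds iff \(|a-b|\leq c\leq a+b\).
\end{enumerate}
\end{lemmaA}
\begin{proof}
(a) The operator \(\rho_{12}\) has spectrum \(x\), so \(\rho_{12}\geq|\phi\rangle\langle\phi|\) for a vector with \(\|\phi\|^2=x_0\). The two partial traces of \(|\phi\rangle\langle\phi|\) have the same eigenvalues \(s_0\geq s_1\geq\dots\). Monotonicity of eigenvalues gives \(u_j,v_j\geq s_j\). Hence \(\|u-v\|=1-\sum_j\min(u_j,v_j)\leq1-x_0\).

(b) Take \(\sum_{j,k}\sqrt{\Pr(\xi=j,\eta=k)}\,|j,k,j+k\rangle\). Any two terms differ in at least two places, so the three reduced operators are diagonal, with the required entries.

(c) Suppose the mass moves from \(i\) to \(j\). In (b), let \(\xi\) have law \(u\). Let \(\eta=j-i\) on a part of the event \(\xi=i\) of probability \(t\), and \(\eta=0\) elsewhere.

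(d) In (b), let \(\xi,\eta\) have laws \(x,y\) and never be both nonzero.

(e) Take \(\sqrt{x_0}|000\rangle+\sum_{j>0}\sqrt{x_j}\,|jj\rangle\otimes(\cos\theta|0\rangle+\sin\theta|1\rangle)\). The first two spectra are \(x\). The third moves continuously from \(e\) to \(\langle x_0\rangle\) as \(\theta\) goes from \(0\) to \(\pi/2\).

(f) Use (a) in one direction. In the other use (b) with \(m=2\) and \(\Pr(\xi=\eta=1)=(a+b-c)/2\). \qed
\end{proof}

From now until section \ref{sec:two}, \(n\geq3\). Put \(S_IA=\hat K_I\hat K_{N\setminus I}A\). By the Schmidt decomposition, \(S_IA\) says that \(A\) is true in some state with the same \(\lambda_I\).

A \emph{postulate} is a formula required to be true in all states. Finitely many postulates hold under some valuation iff the formula obtained by applying \(K_\emptyset\) to their conjunction is satisfiable. For every ordered partition \((I,J,L)\) of \(N\) into three nonempty sets we adopt the following postulates on letters \(p_I,p_J,p_L\):
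\begin{description}
\item[P1.] \(p_I\leftrightarrow S_Ip_I\)
\item[P2.] \(p_I\wedge p_J\rightarrow p_L\)
\item[P3.] \(p_L\rightarrow S_L(p_I\wedge p_J)\)
\item[P4.] \(\hat K_\emptyset p_I\wedge\hat K_\emptyset\neg p_I\)
\end{description}

\begin{lemmaA}[Definability of purity]\label{lem:pure}
P1--P4 hold iff each \(p_I\) is true exactly in the states where \(I\) is pure.
\end{lemmaA}
\begin{proof}
The indicated valuation clearly satisfies the postulates. Conversely, order a partition so that \(\dim H_I\leq\dim H_J\leq\dim H_L\), and put \(m=\dim H_J\). By P1 and P4, the letters define nonempty sets \(P_I,P_J,P_L\) of spectra.

Suppose that \(x\in P_I\) and \(x\neq e\). Regard \(x\) as a distribution on \(\mathbb Z_m\) with \(x_0,x_1>0\). Call distributions \(y,z\) on \(\mathbb Z_m\) \emph{linked} if \(\Delta(x,y,z)\). For linked \(y,z\), P2 gives
\[
y\in P_J\text{ iff }z\in P_L,\qquad z\in P_J\text{ iff }y\in P_L .
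\]
By Lemma \ref{lem:delta}(b), each \(y\) is linked to the convolution \(x*y\). Iterated convolutions converge to the uniform distribution \(\omega\), since the random walk is irreducible and aperiodic.

Every distribution near \(\omega\), including \(\omega\), is linked to \(\omega\). To see this, take independent \(\xi,\eta\) with laws \(x,\omega\), and small numbers \(\delta_k\) with sum zero. Add \(\delta_k\) to the probability of \((0,k)\) and subtract it from that of \((1,k)\). The laws of \(\xi\) and \(\eta\) do not change, and that of \(\xi+\eta\) becomes \(1/m+\delta_k-\delta_{k-1}\). Every distribution near \(\omega\) has this form.

So all the statements \(y\in P_J\) and \(y\in P_L\), for distributions \(y\) on \(\mathbb Z_m\), have the same truth value. This contradicts P4 for \(J\). Hence \(P_I=\{e\}\).

If \(y\in P_J\), then \(y\in P_L\), because \(\Delta(e,y,y)\). If moreover \(y\neq e\), Lemma \ref{lem:delta}(e) and P2 put some \(\langle t\rangle\neq e\) into \(P_I\). Hence \(P_J=\{e\}\). Now P3 gives \(P_L=\{e\}\). \qed
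\end{proof}

P1--P4 are assumed in what follows. Put \(d=\min_id_i\), and let \(\Lambda\) be the set of spectra of rank at most \(d\). Listed in decreasing order, they form a convex subset of \(\mathbb R^d\). For \(X,Y\subseteq\Lambda\) define
\[
X\circ Y=\{z\in\Lambda:\Delta(x,y,z)\text{ for some }x\in X,\ y\in Y\}.
\]

\begin{definitionA}[Constraint]
Terms are built from \(\Lambda\), \(\{e\}\) and variables for subsets of \(\Lambda\) by Boolean operations and \(\circ\). A constraint is a Boolean combination of inclusions between terms.
\end{definitionA}

\begin{lemmaA}[Translation of constraints]\label{lem:constraint}
Set variables can be represented by letters so that valuations give exactly the subsets of \(\Lambda\). Every constraint is then expressed by a computable formula. For each term \(X\) and \(\emptyset\neq I\neq N\) there is a computable formula \([\lambda_I\in X]\) with the indicated meaning.
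\end{lemmaA}
\begin{proof}
Let \(T_J=\bigwedge_{k\notin J}p_k\), which says that each agent outside \(J\) is pure. Say that \(A\) \emph{represents} \(X\subseteq\Lambda\) if \(A\) is true exactly when \(\lambda_1\in X\).

The formula \(S_1T_{1j}\) says that \(\lambda_1\) has rank at most \(d_j\). So \(F=\bigwedge_{j>1}S_1T_{1j}\) represents \(\Lambda\), and \(p_1\) represents \(\{e\}\). For a new letter \(q\), the formula \(F\wedge S_1q\) always represents a subset of \(\Lambda\), and every subset arises in this way.

Let \(A\) represent \(X\). Choose \(j\) so that exactly one of \(1,j\) is in \(I\). Where \(T_{1j}\) holds we have \(\lambda_I=\lambda_1\), and every member of \(\Lambda\) occurs there. So we can take \([\lambda_I\in X]=S_I(T_{1j}\wedge A)\). The set \(X\circ Y\) is represented by
\[
F\wedge S_1(T_{123}\wedge[\lambda_2\in X]\wedge[\lambda_3\in Y]).
\]
Boolean operations are represented by connectives, and inclusions are expressed with \(K_\emptyset\). \qed
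\end{proof}

\section{Proof of non-axiomatizability for three agents}
\label{sec:three}

We reduce Hilbert's tenth problem to solvability of constraints. A set \(X\subseteq\Lambda\) stands for the number
\[
h(X)=\sup\{|x|:x\in X\}.
\]
The intended sets are the balls \(\Lambda[a]=\{x\in\Lambda:|x|\leq a\}\). They satisfy
\begin{equation}\label{eq:balls}
\Lambda[a]\circ\Lambda[b]=\Lambda[a+b].
\end{equation}
One inclusion is Lemma \ref{lem:delta}(a). For the other, given \(z\in\Lambda[a+b]\), apply Lemma \ref{lem:delta}(d) to \(e+\theta(z-e)\) and \(e+(1-\theta)(z-e)\), where \(\theta(a+b)=a\). The constraints below do not say that a set is a ball, so the argument has to cover arbitrary sets.

\begin{definitionA}[Small set]
A set \(X\subseteq\Lambda\) is small if \(e\in X\), \(X\neq\{e\}\) and \((X\circ X)^{3d}\neq\Lambda\). Here \(Z^1=Z\) and \(Z^{k+1}=Z^k\circ Z\).
\end{definitionA}
By (\ref{eq:balls}), \(\Lambda[a]\) is small when \(0<a<1/(12d)\).

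\begin{lemmaA}[Addition]\label{lem:add}
If \(X,Y\) are small, then \(0<h(X)\leq\frac14\) and \(h(X\circ Y)=h(X)+h(Y)\).
\end{lemmaA}
\begin{proof}
Suppose that \(x\in X\) and \(|x|>\frac14\). Put \(t=\min(\frac14,\frac1d)\). By Lemma \ref{lem:delta}(e), \(X\circ X\) contains \(\langle s\rangle\) for \(0\leq s\leq t\). Every member of \(\Lambda\) is reached from \(e\) by at most \(d-1+1/t\leq3d\) transfers of size at most \(t\). By Lemma \ref{lem:delta}(c), \(X\) is not small. This proves the bound.

In the equation, \(\leq\) follows from Lemma \ref{lem:delta}(a). The converse follows from Lemma \ref{lem:delta}(d), because \(|x+y-e|=|x|+|y|\) when \(|x|+|y|\leq\frac12\). \qed
\end{proof}

Call \(u,v\in\Lambda\) \emph{\(X\)-neighbours} if \(\Delta(u,v,x)\) for some \(x\in X\). Put \(m=8d+1\). A ruler counts, modulo \(m\), the \(X\)-steps from \(e\) to the boundary of a set \(C\).

\begin{definitionA}[Ruler]
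A ruler for \((X,C)\) is a map \(c:\Lambda\rightarrow\mathbb Z_m\) such that:
\begin{description}
\item[R1.] \(c(e)=0\), and \(c\) is constant outside \(C\).
\item[R2.] \(c(v)-c(u)\) is in \(\{0,\pm1\}\) for \(X\)-neighbours, and in \(\{0,\pm1,\pm2\}\) for \((X\circ X)\)-neighbours.
\item[R3.] If \(u\in C\) and \(v\notin C\) are \((X\circ X)\)-neighbours, then \(c(v)-c(u)\in\{1,2\}\).
\item[R4.] Every \(u\in C\setminus\{e\}\) has an \(X\)-neighbour \(v\in C\) with \(c(v)=c(u)-1\).
\end{description}
\end{definitionA}
These conditions form a constraint on \(X\), \(C\) and the \(m\) sets \(c^{-1}(i)\). By (\ref{eq:balls}), for \(a>0\) and a positive integer \(\ell\), the map
\begin{equation}\label{eq:ruler}
c(u)=\min(\lceil|u|/a\rceil,\ell+1)\bmod m
\end{equation}
is a ruler for \((\Lambda[a],\Lambda[\ell a])\).

\begin{lemmaA}[Counting with a ruler]\label{lem:ruler}
Let \(X,C\) be small, and let \(c\) be a ruler for \((X,C)\). There are a positive integer \(\ell\) and a map \(\tilde c:\Lambda\rightarrow\mathbb Z\), congruent to \(c\) modulo \(m\), such that:
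\begin{enumerate}[label=(\alph*)]
\item \(\tilde c(e)=0\), and \(|\tilde c(u)-\tilde c(v)|\leq2d\) whenever \(\|u-v\|<h(X)\);
\item \(\tilde c(u)=\ell+1\) whenever \(|u|>h(C)\);
\item \(h(C)=\ell\,h(X)\).
\end{enumerate}
\end{lemmaA}
\begin{proof}
Call \(u,v\) \emph{near} if \(\|u-v\|\leq|x|\) for some \(x\in X\). By Lemma \ref{lem:delta}(a), \(X\)-neighbours are near. Fix a positive number \(t\) of the form \(|x|\) with \(x\in X\).

Near points \(u,v\) are joined by at most \(d\) transfers of size at most \(\|u-v\|\). By Lemma \ref{lem:delta}(c),(e), each transfer joins \((X\circ X)\)-neighbours. By R2, \(c(v)-c(u)\) is represented by an integer \(\partial(u,v)\) of absolute value at most \(2d\). This integer is unique.

Along a closed walk of at most four near steps, the sum of \(\partial\) is a multiple of \(m\) of absolute value at most \(8d\). So it is zero. Take any closed walk of near steps and shrink it by the maps \(u\mapsto e+\theta(u-e)\), letting \(\theta\) decrease from \(1\) to \(0\) in steps of at most \(t\). These maps preserve nearness. Consecutive copies of the walk are joined by quadrilaterals of near steps, so they have the same sum of \(\partial\). The last copy is constant, so the sum is zero.

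We can therefore define \(\tilde c(u)\) as the sum of \(\partial\) along any walk of near steps from \(e\) to \(u\). This gives (a). The map \(\tilde c\) is bounded, since \(\lceil1/t\rceil\) steps always suffice. The set \(\Omega=\{u\in\Lambda:|u|>h(C)\}\) is convex, nonempty and disjoint from \(C\). By R1, \(\tilde c\) is constant on it. Call the constant \(\ell+1\), so that (b) holds.

Take \(u\in C\) with \(|u|>h(C)-t\). Moving mass \(t\) from \(u_0\) to \(u_1\) gives a point \(v\) with \(|v|=|u|+t\), so \(v\in\Omega\). The points \(u,v\) are near and are \((X\circ X)\)-neighbours. By R3, \(\tilde c(u)\leq\ell\). Now apply R4 repeatedly. Each step lowers \(\tilde c\) by exactly one. Since \(\tilde c\) is bounded, we arrive at \(e\), and this takes \(\tilde c(u)\) steps. Hence \(|u|\leq\ell\,h(X)\). This shows that \(h(C)\leq\ell\,h(X)\), and in particular \(\ell\geq1\).

Suppose that \(\ell|x|>h(C)\) for some \(x\in X\). Take the least \(j\leq\ell\) with \(j|x|>h(C)\). Then \(j|x|\leq\frac12\) by Lemma \ref{lem:add}. By Lemma \ref{lem:delta}(d), the points \(e+i(x-e)\), \(0\leq i\leq j\), form a walk of \(X\)-neighbours from \(e\) into \(\Omega\). By R2, \(\ell+1\leq j\), a contradiction. This proves (c). \qed
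\end{proof}

Two rulers with slightly different steps work like a vernier scale.

\begin{lemmaA}[Multiplication]\label{lem:vernier}
Let \(V(U,X,C)\) say that \(U,X,X\circ U,C\) are small, and that there are rulers \(c\) for \((X,C)\) and \(c'\) for \((X\circ U,C)\) with \(c-c'\in\{0,1\}\) everywhere and \(c-c'=1\) outside \(C\).
\begin{enumerate}[label=(\alph*)]
\item If \(V(U,X,C)\), then \(h(X)=k\,h(U)\) and \(h(C)=k(k+1)h(U)\) for a positive integer \(k\).
\item \(V(\Lambda[\varepsilon],\Lambda[k\varepsilon],\Lambda[k(k+1)\varepsilon])\) holds for every positive integer \(k\) and all sufficiently small \(\varepsilon>0\).
\end{enumerate}
\end{lemmaA}
\begin{proof}
(a) Lemma \ref{lem:ruler} gives \(\tilde c,\ell\) and \(\tilde c',\ell'\). Walk from \(e\) to \(\langle\frac12\rangle\) in steps shorter than \(h(X)\). The difference \(\tilde c-\tilde c'\) starts at \(0\), changes by at most \(4d\) in a step, and is always congruent to \(0\) or \(1\) modulo \(m\). So it stays in \(\{0,1\}\), and it ends at \(1\). Thus \(\ell=\ell'+1\). With \(k=\ell'\), Lemmas \ref{lem:add} and \ref{lem:ruler} give
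\[
h(C)=(k+1)h(X)=k(h(X)+h(U)),
\]
and both equations follow.

(b) Use the rulers (\ref{eq:ruler}). For \(s=|u|/\varepsilon\leq k(k+1)\) we have \(0\leq s/k-s/(k+1)\leq1\), so the ceilings differ by \(0\) or \(1\). For larger \(s\) the two values are \(k+2\) and \(k+1\). \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, part 1]
Consider finite systems of equations of the forms
\[
k_i=1,\qquad k_i+k_j=k_l,\qquad k_i(k_i+1)=k_l
\]
in positive integers. The use of \(f(k)=k(k+1)\) to obtain multiplication is classical, see \cite{Robinson1949}: we have \(c=ab\) iff \(f(a+b)=f(a)+f(b)+c+c\). So, by the theorem that every recursively enumerable set is Diophantine \cite{Matiyasevich1993}, the halting problem reduces to solvability of such systems.

Given a system, take set variables \(U,X_i,C_i\). Impose \(V(U,X_i,C_i)\) for every unknown \(k_i\), with new variables for the rulers. Replace the three kinds of equations by
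\[
X_i=U,\qquad X_i\circ X_j=X_l,\qquad C_i=X_l .
\]
If this constraint has a solution, then \(k_i=h(X_i)/h(U)\) solves the system, by Lemmas \ref{lem:add} and \ref{lem:vernier}(a). If the system has a solution, then (\ref{eq:balls}) and Lemma \ref{lem:vernier}(b) give a solution of the constraint. The sets in it are semialgebraic, and so are the corresponding sets of states and the sets denoted by the letters \(p_I\).

By Lemmas \ref{lem:pure} and \ref{lem:constraint} we can compute a formula which is satisfiable iff the system is solvable, both for arbitrary and for semialgebraic valuations. Its negation is valid iff the system is unsolvable. Hence the valid formulas are not recursively enumerable. \qed
\end{proof}

\section{Proof of $\Pi^2_1$-completeness for four agents}
\label{sec:four}

Let \(n\geq4\). We define the spectra of rank two, and with their help a family of entangled states with three real coordinates. On this family the knowledge operators act as quantifiers over the coordinates.

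\subsection{Spectra of rank two}
Put \(\Lambda^*=\Lambda\setminus\{e\}\), and let \(E_2\) be the set of spectra of rank exactly two.

\begin{definitionA}[Closed set]
A set \(E\subseteq\Lambda^*\) is closed if the following holds. Whenever a density operator on \(\mathbb C^d\otimes\mathbb C^d\) has both marginal spectra in \(E\), and its own spectrum is \(x'\otimes y'\) with \(x',y'\in\Lambda^*\), then \(x'\in E\).
\end{definitionA}
Closedness is expressed by the postulate
\[
[\lambda_1\in E]\wedge[\lambda_2\in E]\rightarrow\neg S_{12}\bigl(p_{13}\wedge[\lambda_1\in\Lambda^*\setminus E]\wedge[\lambda_2\in\Lambda^*]\bigr).
\]
Indeed, every density operator on \(\mathbb C^d\otimes\mathbb C^d\) is \(\rho_{12}\) of some state, since \(d_3d_4\geq d^2\). Where \(p_{13}\) holds we have \(\rho_{12}=\rho_1\otimes\rho_2\), and every pair of spectra from \(\Lambda\) occurs there.

\begin{lemmaA}[Closed sets]\label{lem:rank}
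The nonempty closed sets are \(E_2\) and \(\Lambda^*\).
\end{lemmaA}
\begin{proof}
Clearly \(\Lambda^*\) is closed. An operator with marginals of rank two has rank at most four, so \(E_2\) is closed.

Let \(E\) be closed and nonempty. Take probability vectors \(x',y'\), indices \(i\neq j\) and \(k\neq l\), and a number \(t\) with
\begin{equation}\label{eq:rot}
0\leq t\leq x'_iy'_k-x'_jy'_l .
\end{equation}
Rotate \(\mathrm{diag}(x')\otimes\mathrm{diag}(y')\) in the plane of \(|ik\rangle,|jl\rangle\) until mass \(t\) has passed from the first diagonal entry to the second. The spectrum is still \(x'\otimes y'\), and the marginals are diagonal. They arise from \(x'\) by moving \(t\) from \(i\) to \(j\), and from \(y'\) by moving \(t\) from \(k\) to \(l\).

\begin{itemize}[label=$\bullet$]
\item \emph{\(E\) contains some \(\langle b\rangle\) with \(0<b\leq\frac12\).} Take \(x\in E\). If \(x\) has rank three, use (\ref{eq:rot}) with \(x'=y'=(x_0+x_2,x_1,0)\), \(i=k=0\), \(j=l=2\) and \(t=x_2\). This is allowed, since \((x_0+x_2)^2\geq4x_0x_2\geq x_2\). Both marginals are \(x\), so \(x'\in E\).

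If \(x\) has rank at least four, then \(\langle b\rangle\otimes\langle b\rangle\) majorizes \(x\) for small \(b>0\). By Horn's theorem \cite{Horn1954}, there is a Hermitian matrix \(M\) with these eigenvalues and with diagonal \(x\). Both marginals of \(\sum_{j,k}M_{jk}|jj\rangle\langle kk|\) are \(x\), so \(\langle b\rangle\in E\).

\item \emph{\(E\) contains \(\langle a\rangle\) for \(0<a\leq b\).} Use (\ref{eq:rot}) with \(x'=y'=\langle a\rangle\), \(i=k=0\), \(j=l=1\) and \(t=b-a\leq1-2a\).

\item \emph{If \(x\in E\) has rank \(r\), then \(E\) contains every \(z\in\Lambda^*\) of rank at most \(r\).} Let \(x'\in\Lambda^*\) arise from \(x\) by moving mass \(t<b\) from an entry \(j\) to an entry \(i\) with \(x_i>0\). For small \(a>0\), (\ref{eq:rot}) holds with \(y'=\langle a\rangle\), \(k=0\), \(l=1\). The marginals are \(x\) and \(\langle a+t\rangle\in E\), so \(x'\in E\). Finitely many such transfers, each from an entry above its target value to an entry below it, lead from \(x\) to \(z\). No entry becomes \(1\) on the way.

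\item \emph{If \(E\) contains a spectrum of rank \(r\) with \(3\leq r<d\), then it contains one of rank \(r+1\).} Take \(x'\) of rank \(r+1\) and \(y'\) of rank two. Since \(2(r+1)\leq r^2\), some density operator on \(\mathbb C^r\otimes\mathbb C^r\) has spectrum \(x'\otimes y'\). Its rank exceeds \(r\), so neither marginal has rank one. By the previous item both marginal spectra are in \(E\). Hence \(x'\in E\).
\end{itemize}
So \(E\supseteq E_2\), and \(E=\Lambda^*\) unless \(E=E_2\). \qed
\end{proof}

Fix a nonempty class \(\mathcal C\). We postulate that \(E\) is closed and nonempty. If some frame of \(\mathcal C\) has \(d\geq3\), we also postulate \(E\neq\Lambda^*\). Otherwise \(\Lambda^*=E_2\) throughout \(\mathcal C\). These formulas do not depend on the frame. They imply \(E=E_2\) in every frame of \(\mathcal C\), and they are satisfiable in at least one. They are assumed from now on.

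Put \(\Lambda_2=E\cup\{e\}\), and identify \(\langle t\rangle\in\Lambda_2\) with \(t\in[0,\frac12]\).

\subsection{W states}
The following states generalize the W state of \cite{DVC2000}.

\begin{definitionA}[W state]
A triple \((u,v,w)\) is admissible if \(0<u\leq v\leq w<1\) and \(u<w\). Its weights are \((x_1,x_2,x_3,x_4)=(u,v-u,w-v,1-w)\). A W state with coordinates \((u,v,w)\) is any state obtained by unitary operators of single agents from
\[
\bigl(\sqrt{x_1}|1000\rangle+\sqrt{x_2}|0100\rangle+\sqrt{x_3}|0010\rangle+\sqrt{x_4}|0001\rangle\bigr)\otimes|0\dots0\rangle .
\]
\end{definitionA}
The coordinates of a W state are unique. Indeed, \(\lambda_i=\langle x_i\rangle\), so any other weights satisfy \(x_i'\in\{x_i,1-x_i\}\). If they differ in exactly \(k>0\) places, the \(x_i\) in these places have sum \(k/2\). For \(k=1\) this gives no difference, and \(k\geq2\) is impossible because at least three weights are positive.

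In a W state, \(p_2\) means \(u=v\) and \(p_3\) means \(v=w\). Every W state satisfies
\[
Z=T_{1234}\wedge\neg p_1\wedge\neg p_4\wedge\neg(p_2\wedge p_3)\wedge\bigwedge_{j=2}^4[\lambda_{1j}\in\Lambda_2].
\]

\begin{lemmaA}[Knowledge in W states]\label{lem:moves}
Let \(\psi\) be a W state with \(x_i,x_j>0\), where \(i\neq j\). Every state \(\phi\overset{ij}{\sim}\psi\) which satisfies \(Z\) is a W state with the same \(x_i\) and \(x_j\). Every admissible triple with these two weights arises in this way.
\end{lemmaA}
\begin{proof}
\(Z\) bounds the rank of all three splittings of \(\{1,2,3,4\}\) into pairs, so it is enough to give the argument for \(i=1\), \(j=2\). We may assume that \(\psi\) is the displayed vector, and we omit the pure agents beyond the fourth. Then
\[
\phi=(\sqrt{x_1}|10\rangle+\sqrt{x_2}|01\rangle)\otimes\alpha+|00\rangle\otimes\beta,
\]
where \(\alpha,\beta\in H_3\otimes H_4\) are orthogonal and \(\|\alpha\|=1\). Regard \(\alpha,\beta\) as matrices. The coefficient matrix of \(\phi\) for the splitting \(13|24\) is, apart from zero rows and columns,
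\[
\begin{pmatrix}\beta&\sqrt{x_2}\,\alpha\\ \sqrt{x_1}\,\alpha&0\end{pmatrix}.
\]
It has rank at most two. So \(\alpha\) has rank one, and after unitary operators on \(H_3\) and \(H_4\) we have \(\alpha=|00\rangle\). For \(a,b>0\) the matrix has a minor of order three equal to \(\pm\sqrt{x_1x_2}\,\beta_{ab}\), so \(\beta_{ab}=0\). Also \(\beta_{00}=0\) by orthogonality. Hence \(\beta=\gamma\otimes|0\rangle+|0\rangle\otimes\gamma'\) with \(\gamma,\gamma'\) orthogonal to \(|0\rangle\). So \(\phi\) has the required form, with weights \(x_1,x_2,\|\gamma\|^2,\|\gamma'\|^2\). The purity conditions in \(Z\) say that these come from an admissible triple.

The last statement holds because \(\rho_{12}\) of the displayed vector depends only on \(x_1\) and \(x_2\). \qed
\end{proof}

Define
\begin{gather*}
\Diamond_{\su}A=\neg p_3\wedge\hat K_{34}(Z\wedge A),\qquad
\Diamond_{\sv}A=\hat K_{14}(Z\wedge A),\\
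\Diamond_{\sw}A=\neg p_2\wedge\hat K_{12}(Z\wedge A).
\end{gather*}
By Lemma \ref{lem:moves}, each operator changes one coordinate of a W state:
\begin{itemize}[label=$\bullet$]
\item \(\Diamond_{\su}\) moves \(u\) to any point of \((0,v]\), provided that \(v<w\);
\item \(\Diamond_{\sv}\) moves \(v\) to any point of \([u,w]\);
\item \(\Diamond_{\sw}\) moves \(w\) to any point of \([v,1)\), provided that \(u<v\).
\end{itemize}
These moves are reversible. They connect all admissible triples, because we can first put \(v\) strictly between \(u\) and \(w\), and then enlarge \([u,w]\) at will.

A letter \(q\) is called \emph{invariant} if we postulate \(q\rightarrow K_{N\setminus\{i\}}q\) for all \(i\). Its truth in a W state then depends only on the coordinates.

Other states than W states satisfy \(Z\), so we still have to reach a W state. We do this with an equality case of the polygon inequalities. The rigidity of such cases is studied in \cite{SWK2013}. Write \(X\bullet Y=(X\circ Y)\cap\Lambda_2\). For sets \(Y,D,D'\subseteq\Lambda_2\) and an invariant letter \(g\) we postulate:
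\begin{description}
\item[W1.] \(D=Y\bullet Y\), \quad \(D'\bullet D'\neq\Lambda_2\), \quad \(E\subseteq(\Lambda_2\setminus D)\bullet D'\)
\item[W2.] \([\lambda_1\in E]\rightarrow S_1(g\wedge T_{124}\wedge[\lambda_2\in D]\wedge[\lambda_4\in D])\)
\item[W3.] \(g\rightarrow\neg\Diamond_\kappa\neg g\), for \(\kappa=\su,\sv,\sw\)
\end{description}

\begin{lemmaA}[Definability of W states]\label{lem:W}
W1--W3 imply that \(g\) is true in every W state. They can be satisfied with \(g\) true exactly in the W states.
\end{lemmaA}
\begin{proof}
We use Lemma \ref{lem:delta}(f). The set \(D\) is the union of the intervals \([0,\min(2y,\frac12)]\) for \(y\in Y\), so it is an initial segment. The second part of W1 gives \(D'\subseteq[0,\frac14)\). By the third part, for every \(c\in(0,\frac12]\) there is a point outside \(D\) below \(\frac14+c\). Hence \(D\subseteq[0,\frac14]\).

Apply W2 with \(\lambda_1=\langle\frac12\rangle\). We get a state satisfying \(g\) in which only agents \(1,2,4\) may be entangled, and in which \(\lambda_2,\lambda_4\in[0,\frac14]\). In eigenbases of \(\rho_2\) and \(\rho_4\), write it as \(\sum_{a,b\in\{0,1\}}\alpha_{ab}\otimes|ab\rangle\) with \(\alpha_{ab}\in H_1\). The operator \(\rho_1=\sum_{a,b}|\alpha_{ab}\rangle\langle\alpha_{ab}|\) is half of a projection of rank two. Therefore
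\[
\tfrac12\geq\|\alpha_{00}\|^2=1-|\lambda_2|-|\lambda_4|+\|\alpha_{11}\|^2\geq\tfrac12 .
\]
So \(\alpha_{11}=0\), \(\|\alpha_{00}\|^2=\frac12\) and \(\|\alpha_{10}\|^2=\|\alpha_{01}\|^2=\frac14\). The range of \(\rho_1-|\alpha_{00}\rangle\langle\alpha_{00}|\) is a line orthogonal to \(\alpha_{00}\), and it contains \(\alpha_{10}\) and \(\alpha_{01}\). Thus we have a W state with weights \((\frac12,\frac14,0,\frac14)\). By W3, invariance and connectedness, \(g\) is true in all W states.

For the second statement take \(Y=[0,\frac18]\), \(D=[0,\frac14]\) and \(D'=[0,\frac14)\). Then W1 holds. For \(\lambda_1=\langle s\rangle\), the weights \((1-s,\frac s2,0,\frac s2)\) witness W2. Lemma \ref{lem:moves} gives W3. \qed
\end{proof}

\subsection{Translation of $\Sigma^2_1$ sentences}
The next lemma uses the reduction to three variables by projection functions, due to Alfred Tarski \cite{TG1987}.

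\begin{lemmaA}[Normal form]\label{lem:normal}
From a \(\Sigma^2_1\) sentence \(\sigma\) one can compute finitely many sentences
\begin{equation}\label{eq:normal}
\forall x\forall y\,(x<y\rightarrow\mathsf Qz\,\beta(x,y,z)),\qquad\mathsf Q\in\{\forall,\exists\},
\end{equation}
with \(\beta\) quantifier-free in \(<\), \(=\) and further binary symbols, such that \(\sigma\) is true iff they all hold in some expansion of \(((0,1),<)\).
\end{lemmaA}
\begin{proof}
Let \(\varphi\) be a relational first-order sentence which says the following. New symbols \(+,\cdot\) make the domain an ordered field with the order \(<\). A new predicate \(\mathbb N\) contains \(0\) and no other element below \(1\), and for \(x\geq0\) it contains \(x\) iff it contains \(x+1\). The first-order part of \(\sigma\) holds. An ordered field with a Dedekind complete order is isomorphic to \(\mathbb R\). So \(\sigma\) is true iff \(\varphi\) holds in an expansion of \(((0,1),<)\).

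Let \(x_1,\dots,x_k\) be the variables of \(\varphi\), and let \(\exists\) be its only quantifier. Take binary symbols \(\pi_i\) and \(G_{ij}\). For each subformula \(\chi\) take a unary symbol \(V_\chi\), treated as the diagonal of a binary one. Write down the following conditions, with \(a,b,c\) universally quantified where they are free:
\begin{itemize}[label=$\bullet$]
\item each \(\pi_i\) is a total function, and \(G_{ij}(a,b)\) iff \(\pi_ia=\pi_jb\);
\item \(\exists c\,(\pi_ic=b\wedge\bigwedge_{j\neq i}G_{jj}(a,c))\), for each \(i\);
\item \(\pi_ia=b\wedge\pi_ja=c\rightarrow(V_{x_i<x_j}(a)\leftrightarrow b<c)\), and likewise for \(=\);
\item \(\bigwedge_lG_{i_lj_l}(a,b)\rightarrow(V_\chi(a)\leftrightarrow V_{\chi'}(b))\), for any two atomic subformulas \(\chi=R(x_{i_1},\dots,x_{i_r})\) and \(\chi'=R(x_{j_1},\dots,x_{j_r})\), possibly equal;
\item the \(V_\chi\) respect the connectives, and \(V_\varphi(a)\) holds;
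\item \(V_{\exists x_i\chi}(a)\leftrightarrow\exists c\,(V_\chi(c)\wedge\bigwedge_{j\neq i}G_{jj}(a,c))\).
\end{itemize}
Suppose these hold. By the fourth item, the atomic \(V_\chi\) consistently define the relations of \(\varphi\). By induction, \(V_\chi(a)\) holds iff \(\chi\) is true under the assignment \(x_i\mapsto\pi_ia\). So \(\varphi\) holds. Conversely, a model of \(\varphi\) on \((0,1)\) and a bijection \((\pi_1,\dots,\pi_k):(0,1)\rightarrow(0,1)^k\) give a model of the conditions.

Each condition is a conjunction of sentences \(\forall x\forall y\,\mathsf Qz\,\beta(x,y,z)\). Such a sentence is equivalent to three sentences (\ref{eq:normal}), with the matrices \(\beta(x,y,z)\), \(\beta(y,x,z)\) and \(\beta(x,x,z)\). \qed
\end{proof}

We now simulate three variables on ordered triples, an idea familiar from Yde Venema's interval logic \cite{Venema1991}. For each further binary symbol \(R\) take nine invariant letters \(R_{\mu\nu}\), where \(\mu,\nu\in\{\su,\sv,\sw\}\), and postulate:
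\begin{description}
\item[C1.] \(g\wedge\Diamond_\kappa R_{\mu\nu}\rightarrow R_{\mu\nu}\), if \(\kappa\notin\{\mu,\nu\}\)
\item[C2.] \(g\wedge p_2\rightarrow(R_{\mu\nu}\leftrightarrow R_{\mu'\nu'})\), if the indices agree after identifying \(\su\) with \(\sv\)
\item[C3.] \(g\wedge p_3\rightarrow(R_{\mu\nu}\leftrightarrow R_{\mu'\nu'})\), if the indices agree after identifying \(\sv\) with \(\sw\)
\end{description}

\begin{lemmaA}[Coding of relations]\label{lem:relations}
W1--W3 and C1--C3 imply that there is a relation \(R\) on \((0,1)\) such that, in each W state, \(R_{\mu\nu}\) is true iff \(R\) holds between the coordinates named by \(\mu\) and \(\nu\). If \(g\) is true exactly in the W states, every relation on \((0,1)\) arises from a valuation satisfying C1--C3.
\end{lemmaA}
\begin{proof}
By C1, \(R_{\su\sw}\) and \(R_{\sw\su}\) depend only on \((u,w)\). They define \(R\) off the diagonal. Again by C1, \(R_{\su\su}\) is a function of \(u\) alone, and \(R_{\sw\sw}\) is a function of \(w\) alone. From a triple \(u<v<w\) we can move either \(u\) or \(w\) to \(v\) without changing \(R_{\sv\sv}\). By C2 and C3, the two functions therefore agree at \(v\). They define \(R\) on the diagonal.

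The claim now holds for \(\mu,\nu\in\{\su,\sw\}\). By C2 and C3 it holds for all indices when \(u=v\) or \(v=w\). Let \(u<v<w\). For \(\mu,\nu\in\{\su,\sv\}\) move \(w\) to \(v\), and for \(\mu,\nu\in\{\sv,\sw\}\) move \(u\) to \(v\). By C1 the claim follows.

For the converse, define the letters from \(R\) in the W states and make them false elsewhere. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, part 2]
Let \(\sigma\) be a \(\Sigma^2_1\) sentence, and take the sentences of Lemma \ref{lem:normal}. Order and equality between coordinates are Boolean combinations of \(p_2\) and \(p_3\). So each matrix \(\beta\), applied to coordinates, is expressed by a formula \(\beta(\mu,\nu,\kappa)\). In a W state \((u,v,w)\), the formula
\[
\Diamond_{\sv}\Bigl(\beta(\su,\sw,\sv)\vee\bigl(p_3\wedge\Diamond_{\sw}\beta(\su,\sv,\sw)\bigr)\vee\bigl(p_2\wedge\Diamond_{\su}\beta(\sv,\sw,\su)\bigr)\Bigr)
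\]
says \(\exists z\,\beta(u,w,z)\). Its three disjuncts cover \(u\leq z\leq w\), \(z\geq w\) and \(z\leq u\). The universal quantifier is obtained by duality. For each sentence (\ref{eq:normal}), postulate that \(g\) implies the formula for \(\mathsf Qz\,\beta(u,w,z)\).

Let \(A_\sigma\) be \(K_\emptyset\) applied to the conjunction of P1--P4 and all postulates of this section. If \(A_\sigma\) is satisfiable in a frame of \(\mathcal C\), Lemmas \ref{lem:W} and \ref{lem:relations} give an expansion of \(((0,1),<)\) satisfying the sentences (\ref{eq:normal}). So \(\sigma\) is true. If \(\sigma\) is true, the converse parts of these lemmas satisfy \(A_\sigma\) in any frame where \(E_2\) meets the postulates on \(E\), and \(\mathcal C\) contains such a frame. Hence \(\neg A_\sigma\in\QCK(\mathcal C)\) iff \(\sigma\) is false. This proves hardness.

For the upper bound, code states by real numbers, uniformly in \(\mathbf d\). A formula is satisfiable iff there are sets of codes, one for each subformula, which obey the truth conditions and make the formula true somewhere. This is a \(\Sigma^2_1\) statement. It remains one if \(\mathbf d\) is existentially quantified. \qed
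\end{proof}

\begin{proof}[of Corollary \ref{cor:ch}]
By Sierpi\'nski's theorem \cite{Sierpinski1934}, the continuum hypothesis holds iff there is \(f:\mathbb R\times\mathbb N\rightarrow\mathbb R\) such that for all \(x,y\) some \(k\) satisfies \(f(x,k)=y\) or \(f(y,k)=x\). This is a \(\Sigma^2_1\) sentence \(\sigma\). The preceding proof takes place in ZFC, so \(\neg A_\sigma\) is the required formula. Independence follows from the theorems of G\"odel and Cohen. \qed
\end{proof}

\section{Proof of decidability for two agents}
\label{sec:two}

Let \(n=2\) and \(d_1\leq d_2\). We delete the operator \(K_N\). The argument adapts filtration for products of two S5 frames \cite{Segerberg1973}. The maximally entangled states need separate treatment.

\begin{definitionA}[Block model]
A block is a finite nonempty Kripke model with two equivalence relations, in which every \(1\)-class meets every \(2\)-class. It is special if it has only one \(1\)-class and, when \(d_1=d_2\), only one \(2\)-class. A block model is a finite disjoint union of blocks, at least one of them special. In it \(K_\emptyset\) is the universal modality.
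\end{definitionA}

\begin{proof}[of Theorem \ref{thm:main}, part 3]
Divide the states into \emph{components} according to \(\lambda_1\). Both relations preserve the components. By the Schmidt decomposition, every \(1\)-class meets every \(2\)-class within a component. The operator \(\rho_i\) is constant on a component if it is a multiple of the identity, and otherwise it takes infinitely many values. Call the component where \(\rho_1\) is a multiple of the identity \emph{maximal}.

Let \(A\) be satisfiable in \(\mathcal Q(\mathbf d)\). The \emph{type} of a state is the set of subformulas of \(A\) true in it. Replace each component by the set of its types, and let two types be \(i\)-equivalent if they contain the same formulas \(K_iB\). We get blocks, and the maximal component gives a special one. Keep one copy of each block. By induction, a subformula is true at a type iff it belongs to it. So \(A\) has a block model of computably bounded size.

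Conversely, let \(A\) have a block model. There are infinitely many components. So we can assign a block to each of them, using every block and giving a special block to the maximal component. It is enough to map each component onto its block by a bounded morphism, since the valuation can then be pulled back.

Take a component which is not maximal, and a block with \(k\) points. For each \(1\)-class \(C_1\) and \(2\)-class \(C_2\) of the block, fix a surjection \(f_{C_1C_2}:\mathbb Z_k\rightarrow C_1\cap C_2\). For \(i=1,2\), label the infinitely many \(i\)-classes of the component by pairs \((C_i,a)\) with \(a\in\mathbb Z_k\), using all labels. Send a state with labels \((C_1,a)\) and \((C_2,b)\) to \(f_{C_1C_2}(a+b)\). Every \(i\)-class is then mapped onto an \(i\)-class, as required.

For the maximal component any surjection will do if \(d_1=d_2\). If \(d_1<d_2\), this component has infinitely many \(2\)-classes, each of them infinite. Map each onto a \(2\)-class of the special block, using all of these.

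So satisfiability is decided by a search through block models of bounded size. \qed
\end{proof}

\section{Restricted models and observations}
\label{sec:restricted}

The models in \cite{GA2019} need not contain all states. Accordingly, a \emph{restricted model} is a nonempty set of states of \(\mathcal Q(\mathbf d)\), with the induced relations and a valuation. Theorem \ref{thm:main} depends on the presence of all states, as the next theorem shows.

A \emph{general epistemic model} is a Kripke model with equivalence relations \(\overset{I}{\sim}\) such that larger groups have smaller relations, \(\overset{N}{\sim}\) is equality, and \(\overset{\emptyset}{\sim}\) is universal. The logic of these models is the logic GEL of \cite{BS2010}.

\begin{theoremA}[Restricted models]
For every \(\mathbf d\), a formula without observation atoms is valid in all restricted models over \(\mathcal Q(\mathbf d)\) iff it is valid in all general epistemic models.
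\end{theoremA}
\begin{proof}
Restricted models are general epistemic models. Conversely, let \(A\) be true at a point \(s_0\) of a general epistemic model. By the L\"owenheim--Skolem theorem we may assume that the model is countable.

Form the tree of sequences \(s_0I_1s_1\dots I_ks_k\) with \(s_{j-1}\overset{I_j}{\sim}s_j\) and \(I_j\neq N\). Assign \(|0\dots0\rangle\) to the root. Along each edge labelled \(I\), apply an independent Haar random unitary operator on \(H_{N\setminus I}\).

Take two nodes and a group \(J\). If all labels on the path between the nodes contain \(J\), their quantum states are \(J\)-equivalent, and so are their last elements. Otherwise some label omits an agent \(j\in J\). Equality of the two operators \(\rho_J\) is a real analytic condition on finitely many unitary operators. It fails when that edge exchanges \(|0\rangle\) and \(|1\rangle\) for agent \(j\) and all other edges act as the identity. Unitary groups are connected, so the condition has probability zero.

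There are only countably many such conditions. So for some choice, two nodes have \(J\)-equivalent states exactly when all labels between them contain \(J\). For \(J=N\) this shows that different nodes have different states. Sending the state of a node to its last element is then a bounded morphism. Hence \(A\) is satisfiable in a restricted model. \qed
\end{proof}

With observation atoms, however, restricted models do not restore axiomatizability, even for two qubits. Give each agent the observations \(0,1,+,-\), which are the projections onto \(|0\rangle\), \(|1\rangle\) and \((|0\rangle\pm|1\rangle)/\sqrt2\). For rational \(r\), let \(o^r\) say that the individual or joint observation \(o\) has Born probability \(r\). A subscript shows the agent of an individual observation.

\begin{theoremA}[Observations on two qubits]
With these atoms, the set of formulas valid in all restricted models over \(\mathcal Q(2,2)\) is not recursively enumerable. Neither is the set of formulas valid in \(\mathcal Q(2,2)\).
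\end{theoremA}
\begin{proof}
For a qubit state \(a\) put \(\zeta(a)=1/(2|\langle0|a\rangle|^2-1)\), and define \(\xi(a)\) in the same way with \(+\) in place of \(0\). A product state \(a\otimes b\) \emph{codes} \((j,k)\in\mathbb N^2\) if \(\zeta(a)=2j+4\) and \(\xi(a)=2k+4\). The atoms \(0_1^{5/8}\) and \(+_1^{5/8}\) test \(j=0\) and \(k=0\).

The relations \(\overset{1}{\sim}\) and \(\overset{2}{\sim}\) preserve product states. If one of \(\zeta(a),\zeta(b)\) is finite, then \((0,0)^{1/4}\) says \(\zeta(a)+\zeta(b)=-1\), and \((1,1)^{1/4}\) says \(\zeta(a)+\zeta(b)=1\). The same holds for \(\xi\) with \(+\) and \(-\). So for \(\delta,\delta'\in\{-1,0,1\}\) there are conjunctions \(B,B'\) of such atoms for which
\[
\Diamond_{\delta,\delta'}A=\hat K_1(B\wedge\hat K_2(B'\wedge A))
\]
adds \(2\delta\) to \(\zeta(a)\) and \(2\delta'\) to \(\xi(a)\). In \(\mathcal Q(2,2)\) this move between codes is always possible, since any values of \(\zeta\) and \(\xi\) of modulus at least \(3\) occur together.

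Take a deterministic two-counter machine, with a letter \(q_i\) for each instruction. For each instruction and each outcome of the zero tests, postulate that \(q_i\) and this outcome imply \(\Diamond_{\delta,\delta'}q_{i'}\), as the machine prescribes. Postulate \(\neg q_i\) for the halting instruction. With a further letter \(q\), add the postulates
\begin{gather*}
q\rightarrow\neg0_1^{1/2}\wedge\hat K_1(0,0)^{1/2}\wedge(0_1^{5/8}\vee\Diamond_{-1,0}\,q),\\
\hat K_\emptyset(0_2^{1}\wedge{+}_1^{5/8}\wedge q\wedge q_0).
\end{gather*}
In a restricted model, the second one gives a product state with \(\xi(a)=4\). By the first, \(\zeta(a)\) is finite and positive, and it can be lowered by \(2\), staying positive, until it equals \(4\). So the state codes a pair \((j,0)\), and the machine does not halt from \((j,0)\).

Conversely, such a run gives a valuation on \(\mathcal Q(2,2)\) satisfying the postulates. Make \(q\) true in the codes of all pairs \((j',0)\), and \(q_i\) true in the codes of the pairs with which the run reaches instruction \(i\).

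Finally, let \(M\) be a Turing machine. Minsky's simulation \cite{Minsky1967} gives a two-counter machine which runs forever from \((j,0)\) iff \(j>0\) and \(M\) halts within \(t\) steps, where \(t\) is the exponent of \(2\) in \(j\). So in both semantics the halting problem reduces to satisfiability. \qed
\end{proof}

\section*{Conclusions}
Over all pure states of a finite-dimensional quantum system, correlated knowledge without observation atoms can be decided automatically for two agents. For three or more agents every sound effective proof system is incomplete. For four or more agents the logic is \(\Pi^2_1\)-complete, and the validity of a formula about four qubits can be independent of ZFC.

If models may omit states, the logic without observation atoms is GEL. Atoms for Born probabilities make this semantics non-axiomatizable as well, already for two qubits. So the finiteness assumption behind the proof search of \cite{GA2019} cannot simply be dropped.

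Several cases are not settled here: the exact degree of unsolvability for three agents, the logic of the class of all three-agent frames, and frames of mixed states or of infinite dimension.

\end{document}
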